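# Optimal Trade-off Between Links and Gradient Variance in Multi-Agent Reinforcement Learning with Directed Coordination Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed cooperative multi-agent reinforcement learning (MARL) usually evaluates policies in one of two ways. The global return is cheap to aggregate but noisy. Local value-functions are less noisy but may need a link for every reachable pair in the coordination graph. In this work, we ask how much of their variance reduction can be kept when $N$ agents have $B$ links each on average and the gradient estimate must remain unbiased. We allow any randomized network of nonnegative weighted sums, with any number of coordinators and rounds. For all $3\le B\le N$, we show that the optimal worst-case variance inflation is $\sqrt{N/B}$, up to a factor $N^{o(1)}$. If agents may use only the returns that they can influence, it is $N/B$ instead. Both lower bounds hold for coordination graphs with in- and out-degrees at most two, and a simple algorithm attains both rates on every graph. Polynomial inflation persists with signed weights and free local computation when messages are confined to the coordination graph.

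## I. Introduction

In cooperative MARL, a group of agents seeks policies that maximize the sum of their returns. A common approach gives every agent an estimate of the global value by consensus, e.g., [3], [4], which puts the noise of all $N$ agents into every gradient estimate. Local alternatives truncate or attenuate distant rewards [5], [6], or keep only the rewards that an agent can affect [7], [8]. Jing, Bai, George, Chakrabortty and Sharma [1] showed that, under a directed coordination graph, an agent obtains an unbiased gradient from the sum of the returns of the agents that it can reach. This requires a learning graph with one link per reachable pair. They suggested saving links through coordinators and left further reductions open. Their sequel [2] uses local consensus and truncation.

In this paper, we study a freedom that follows from [1, Lemma 1]. Unbiasedness fixes only the *mean* weight of each reachable return, and it places no condition on the other returns. Links can therefore be traded for variance without any bias. We determine the best possible worst-case rate of this exchange.

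Our contributions relative to earlier work are the following.

1. We show that with $BN$ links, the optimal worst-case inflation of the noise variance over that in [1] is $N^{-o(1)}\sqrt{N/B}$ (Theorem 1). To our knowledge, no lower bound on this trade-off was known.

2. For schemes that, like [1], exclude all unreachable agents, the optimum is $N^{1-o(1)}/B$. Thus returns that carry no information about an agent's gradient reduce the worst-case inflation to its square root.

3. The lower bounds hold on graphs of bounded degree. The closest earlier work concerns the *exact* computation of reachability sums by additions [9], for which Find et al. [10] proved a lower bound of $\Omega(N^{3/2}/\log^2N)$ on sparse graphs. Our bounds give $N^{2-o(1)}$ in that case. However, no bound for exact computation implies our trade-off: an agent that reaches a constant fraction of the network can use the global return at constant inflation. We need graphs in which agents reach few others, yet every cheap network spreads weight almost everywhere. A different trade-off between size and variance, for nonnegative two-party protocols, appears in [11].

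4. We prove a polynomial lower bound for arbitrary linear protocols on the edges of the coordination graph (Theorem 2).

Section II formulates the problem. Section III presents the algorithm and the hard graphs, and Section IV proves the trade-off. Section V works through an example, and Section VI lists what remains open.

**Notation:** We write $[n]=\{1,\dots,n\}$. The indicator vector of a set $X$ is $\mathbf 1_X$, and $U$ is the $n\times n$ all-ones matrix. The entrywise product and inner product are denoted by $\circ$ and $\langle\cdot,\cdot\rangle$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm.

## II. Problem Formulation

### A. Cooperative MARL with Local Value-Functions

We use the model of [1]. The coordination graph $\mathcal G_C=(\mathcal V,\mathcal E_C)$ is weakly connected, with $\mathcal V=[N]$. The transition and observation of an agent depend only on itself and its in-neighbors. Its reward depends on its own state and action. Agent $i$ has a policy parameter $\theta_i\in\mathbb R^{d_i}$ and a bounded expected return $J_i(\theta)$, and the objective is $J=\sum_iJ_i$.

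Let $\mathcal I_i^L$ be the set of agents reachable from $i$, including $i$, and let $D_i=|\mathcal I_i^L|$. The proof of [1, Lemma 1] shows that $J_j$ does not depend on $\theta_i$ when $j\notin\mathcal I_i^L$.

In each episode the agents run the policy $\theta+\delta u$ with $u\sim\mathcal N(0,I)$, and agent $j$ observes $W_j=J_j(\theta+\delta u)+\xi_j$. We take the noises $\xi_j$ to be centered, uncorrelated, independent of $u$, and of variance $\sigma^2$. Let $J^\delta(\theta)=\mathbb E[J(\theta+\delta u)]$, and define $J_j^\delta$ likewise. Agent $i$ estimates $\nabla_{\theta_i}J^\delta$ by

$$g_i=\frac{Y_i}{\delta}\,u_i,\qquad Y_i=\sum_{j\in\mathcal V}M_{ij}W_j. \tag{1}$$

In [1], $M_{ij}$ is one for $j\in\mathcal I_i^L$ and zero otherwise.

### B. Aggregation Networks and Variance Inflation

An *aggregation network* is a finite acyclic directed graph with nonnegative link weights. It has $N$ input nodes without incoming links, which hold $W_1,\dots,W_N$. Every other node holds the weighted sum of its in-neighbors. There are $N$ further designated nodes, the outputs, which have no outgoing links and hold $Y_1,\dots,Y_N$. The network determines the matrix $M$ in (1).

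A *scheme* is a random aggregation network, drawn independently of $(u,\xi)$. Its *cost* is its expected number of links. It is *local* if $M_{ij}=0$ whenever $j\notin\mathcal I_i^L$.

**Remark 1.** The model includes learning graphs, hierarchies of coordinators, and consensus or gossip iterations unrolled in time. A link carries one scalar and is counted even when one agent holds both of its ends. The cost therefore measures communication and arithmetic together. Subsection IV-C treats free local computation.

Define the *noise gain* $\Gamma_i=\mathbb E\sum_jM_{ij}^2$, which we assume finite.

**Lemma 1.** *The identity $\mathbb E[g_i]=\nabla_{\theta_i}J^\delta(\theta)$ holds for all $i$ and all MARL problems on $\mathcal G_C$ if and only if*

$$\mathbb E[M_{ij}]=1\quad\text{for all } i\in\mathcal V,\ j\in\mathcal I_i^L. \tag{2}$$

*Proof.* Gaussian smoothing gives $\mathbb E[g_i]=\sum_j\mathbb E[M_{ij}]\nabla_{\theta_i}J_j^\delta$. The terms with $j\notin\mathcal I_i^L$ vanish, so (2) is sufficient.

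Conversely, fix $j\in\mathcal I_i^L$ and take binary states that start at zero. Agent $i$ chooses its next state to be one with probability $(1+e^{-\theta_i})^{-1}$. Each later agent on a shortest path from $i$ to $j$ copies its predecessor's state. Only $j$ is rewarded, by its own state. For a horizon larger than $N$, the function $J=J_j$ is a positive multiple of $(1+e^{-\theta_i})^{-1}$. Hence $\nabla_{\theta_i}J^\delta>0$, which forces $\mathbb E[M_{ij}]=1$. ∎

We call a scheme *unbiased* if it satisfies (2). The second moment of (1) is

$$\mathbb E\|g_i\|^2=\frac1{\delta^2}\mathbb E\Big[\Big(\sum_jM_{ij}J_j(\theta+\delta u)\Big)^2\|u_i\|^2\Big]+\frac{\sigma^2d_i}{\delta^2}\,\Gamma_i. \tag{3}$$

We study the last term, which no baseline can remove. For example, under two-point feedback with independent rollouts and Lipschitz returns, it is the only term that diverges as $\delta\to0$.

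Every unbiased scheme has $\Gamma_i\ge D_i$, with equality for [1]. We therefore define the *variance inflation* as

$$\rho=\max_{i\in\mathcal V}\ \Gamma_i/D_i .$$

For a given graph, consider the infimum of $\rho$ over unbiased schemes of cost at most $BN$. Let $\rho^*(N,B)$ be its maximum over all coordination graphs on $N$ agents. Define $\rho^*_{\rm loc}(N,B)$ in the same way for local schemes. Our goal is to determine both quantities.

## III. Aggregation Network and Coordination Graph Design

### A. Aggregation by Sampling and Broadcasting

Algorithm 1 gives the global return to agents with large reachable sets. The other agents use inverse-probability sampling [12], with one sample shared across reachable sets as in [13].

> **Algorithm 1: Aggregation in One Episode**
>
> **Input:** Target inflation $\rho_0\ge1$, threshold $D_0$, returns $W_j$.
> **Output:** $Y_1,\dots,Y_N$.
>
> 1. Each agent $j$ draws $\zeta_j\in\{0,1\}$ with mean $1/\rho_0$.
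> 2. Each agent $i$ with $D_i\le D_0$ receives $Y_i=\rho_0\sum_{j\in\mathcal I_i^L}\zeta_jW_j$, using one link per selected $j$.
> 3. If any agent has $D_i>D_0$, a coordinator sends $Y_i=\sum_{j\in\mathcal V}W_j$ to all such agents.

**Lemma 2.** *For $3\le B\le N$, we have $\rho^*(N,B)\le\sqrt{3N/B}$ and $\rho^*_{\rm loc}(N,B)\le N/B$.*

*Proof.* Algorithm 1 satisfies (2). Step 2 gives $\Gamma_i=\rho_0D_i$, and step 3 gives $\Gamma_i=N$.

With $\rho_0=\sqrt{3N/B}$ and $D_0=N/\rho_0$, we obtain $\rho\le\rho_0$ at cost at most $2N+N^2/\rho_0^2\le BN$. With $\rho_0=N/B$ and $D_0=N$, the scheme is local and costs at most $N^2/\rho_0=BN$. ∎

### B. A Hard Coordination Graph

The construction exploits double counting. Informally, the average weight that a cheap network assigns to a pair of agents is increasing and convex in the number of routes between them. Unbiasedness makes this weight one for both one and two routes, so it must also be about one for zero routes. We apply this argument across $t$ levels, which forces weight from a sparse set of reachable pairs onto all pairs.

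Let $N$ be large and $1\le\Lambda\le\sqrt N$. Set

$$t=\lceil(\ln N)^{1/3}\rceil,\qquad \eta=\frac1{54\,t\,2^t},\qquad r=\lceil8\eta^{-2}\ln N\rceil,\qquad n=\Big\lfloor\frac N{5r^t}\Big\rfloor,$$

$$q=\lfloor\Lambda^{1/t}\rfloor,\qquad s_0=4q\eta^{-2},\qquad s=qs_0/\eta,\qquad \nu=1-5\eta .$$

Then $r=e^{O(t)}$, $q\le e^{t^2/2}$ and $2^{-t}\Lambda\le q^t\le\Lambda$. Hence there is an absolute constant $c$ such that $\omega=\exp(c(\ln N)^{2/3})$ satisfies, for every $\Lambda$,

$$N/n\le\omega,\qquad 6t2^ts\le\omega,\qquad 24\cdot2^tr^{2t}\le\omega. \tag{4}$$

For each level $k\in[t]$, take $r$ colorings $\chi_{k,1},\dots,\chi_{k,r}:[n]\to[q]$. Their $rq$ color classes are the *cells* of level $k$. A *hub* is an intersection of $t$ cells, one from each level. Cells and hubs are counted with multiplicity, so each element of $[n]$ lies in exactly $r^t$ hubs. For a nonempty set $A\subseteq[n]$ and a cell $x$, put $p_A(x)=q|A\cap x|/|A|$.

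Let $z_{k,a}$ be the $n\times n$ matrix whose $(i,j)$ entry is $q$ if $\chi_{k,a}(i)=\chi_{k,a}(j)$ and zero otherwise. Define

$$\alpha_k=\frac1r\sum_az_{k,a},\qquad \beta_k=\frac1{r(r-1)}\sum_{a\ne b}z_{k,a}\circ z_{k,b},$$

$$P_0=U,\qquad P_k=P_{k-1}\circ\alpha_k,\qquad Q_{k,k}=P_{k-1}\circ\beta_k,\qquad Q_{k,m}=Q_{k,m-1}\circ\alpha_m\quad(k<m\le t).$$

An entrywise product of $h$ matrices $z_{k,a}$ equals $q^h$ on the diagonal blocks of a partition of $[n]$ into at most $q^h$ parts. By the Cauchy–Schwarz inequality, its mean entry is at least one. The same is therefore true of every $P_k$ and $Q_{k,m}$.

**Lemma 3.** *For large $N$, the colorings can be chosen so that:*

*(i) for every level and every $A$ with $|A|\ge s_0$, the mean of $|p_A(x)-1|$ over the cells $x$ of that level is at most $\eta$;*

*(ii) every hub has at most $2n/q^t$ elements;*

*(iii) every $Q_{k,t}$ has mean entry at most $1+\eta$.*

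*Proof.* Choose all colors independently and uniformly. We show that each property fails with probability $o(1)$.

Property (i) is the usual extractor property [14] of random colorings. The mean in question is the maximum, over signs $\varepsilon_x=\pm1$, of

$$\frac1{r|A|}\sum_x\varepsilon_x\big(|A\cap x|-|A|/q\big).$$

For fixed signs, this is a centered average of $r|A|$ independent $\pm1$ variables. By Hoeffding's inequality, (i) fails with probability at most

$$t\sum_{m\ge s_0}n^m2^{rq}e^{-\eta^2rm/2}\le t\sum_{m\ge1}N^{-m}=o(1),$$

where we used $\eta^2rm/4\ge\max\{2m\ln N,\ rq\}$.

By Chernoff's bound, (ii) fails with probability at most $(rq)^te^{-n/(3q^t)}$. This is $o(1)$ because $n/q^t\ge N^{1/2-o(1)}$.

The off-diagonal entries of $Q_{k,t}$ have expectation one, and its diagonal entries are $q^{t+1}$. Its mean entry minus one is thus nonnegative, with expectation at most $q^{t+1}/n$. By Markov's inequality, (iii) fails with probability at most $tq^{t+1}/(n\eta)=o(1)$. ∎

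Fix such colorings from now on.

**Lemma 4.** *There is a weakly connected acyclic graph $\mathcal G_\Lambda$ on $N$ agents, with in- and out-degrees at most two, in which $D_i\le\omega N/\Lambda$ for every agent. It has $n$ designated sources and $n$ designated targets, and source $i$ reaches target $j$ if and only if $(P_t)_{ij}>0$.*

*Proof.* Start with three layers: a copy of $[n]$, the nonempty hubs, and another copy of $[n]$. Draw edges $i\to X$ and $X\to j$ for $i,j\in X$. This gives $2nr^t$ edges.

Replace each vertex by a directed path with one agent for each incident edge, placing incoming edges first. This uses $4nr^t$ agents. The sources are the first agents of the first-layer paths, and the targets are the last agents of the third-layer paths. Source $i$ reaches target $j$ exactly when some hub contains both, that is, when $(P_t)_{ij}>0$.

With $h=2n/q^t$, a source reaches at most $r^t+r^t(2h+hr^t)\le8r^{2t}n/q^t$ agents. Every agent so far is reachable from a source, so the same bound holds for all of them.

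At least $n$ agents remain. Arrange them with the targets in a path $v_1,v_2,\dots$, where $v_{2j-1}$ is target $j$. Direct each edge from its odd to its even end. This makes the graph weakly connected, keeps the degree bounds, and at most triples each reachable set. Each new agent reaches at most three agents. Hence $D_i\le24r^{2t}n/q^t\le\omega N/\Lambda$ by (4). ∎

## IV. Optimal Trade-off via Block Decomposition

### A. Inequalities for Blocks and Networks

The first lemma expresses monotonicity and convexity on blocks. Comparing intersection sizes inside a rectangle is an idea from lower bounds for set disjointness [15], [16].

**Lemma 5.** *For each level $k$, the matrices $\nu U-\alpha_k$ and $2\nu\alpha_k-\beta_k-U$ have nonpositive sum on every block $A\times A'$ with $|A|=|A'|=s$.*

*Proof.* Let $\bar\alpha$ and $\bar\beta$ be the means of $\alpha_k$ and $\beta_k$ on the block. Let $(x,y)$ be a uniformly random ordered pair of level-$k$ cells from different colorings. Define

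$$f(x)=p_A(x)p_{A'}(x),\qquad F(x,y)=\frac{q^4\,|A\cap x\cap y|\,|A'\cap x\cap y|}{s^2}.$$

Then $\bar\alpha=\mathbb Ef(x)$ and $\bar\beta=\mathbb EF(x,y)$.

We use two elementary facts. First, both $\min(1,p)$ and $1/\max(1,p)$ are at least $1-|p-1|$ for $p\ge0$. Second, $\prod_mb_m\ge1-\sum_m(1-b_m)$ for $b_m\in[0,1]$. They give $f\ge1-|p_A-1|-|p_{A'}-1|$. Lemma 3(i) then yields $\bar\alpha\ge1-2\eta\ge\nu$, which is the first claim.

Put $\phi(x)=1/\max(1,f(x))$. Since $1\ge\phi(x)+\phi(y)-\phi(x)\phi(y)$ and $F$ is symmetric,

$$\bar\beta\ge\mathbb E\big[(2-\phi(x))\,\phi(y)F(x,y)\big]. \tag{5}$$

Call $x$ *small* if $|A\cap x|<s_0$ or $|A'\cap x|<s_0$. In that case $p_A(x)<\eta$ or $p_{A'}(x)<\eta$. Since $\mathbb Ep_A=\mathbb Ep_{A'}=1$, small cells contribute at most $2\eta$ to $\mathbb Ef$.

If $x$ is not small, then $F(x,y)=f(x)\,p_{A\cap x}(y)\,p_{A'\cap x}(y)$. Using $\max(1,f)\le\max(1,p_A)\max(1,p_{A'})$ and the two facts above, we have

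$$\phi(y)\,p_{A\cap x}(y)\,p_{A'\cap x}(y)\ge1-\sum_{S}|p_S(y)-1|,$$

where $S$ runs over the four sets $A$, $A'$, $A\cap x$, $A'\cap x$. Given $x$, each term of the sum has mean at most $\eta r/(r-1)$ by Lemma 3(i). Since $r\ge5$, it follows that $\mathbb E[\phi(y)F(x,y)\mid x]\ge\nu f(x)$.

Finally, $2f-1\le(2-\phi)f\le2f$. Dropping the small cells from (5) therefore gives

$$\bar\beta\ge\nu(2\bar\alpha-1-4\eta)\ge2\nu\bar\alpha-1. \qquad ∎$$

The next lemma transfers any block inequality to a network of arbitrary depth. It extends the rectangle method of Nechiporuk, Mehlhorn and Pippenger (see [9] and its direct-sum form in [10]) to real weights and signed tests. The test is applied inside many sets $X$ at once, and the error depends on their overlap rather than their number.

**Lemma 6.** *Let $\hat M$ be an $n\times n$ submatrix of the matrix of a network with $\ell$ links. Let $w$ have entries at most $w_0$, where $w_0\ge0$, and nonpositive sum on every $s\times s$ block. Let $H=\sum_{X\subseteq[n]}\lambda_X\mathbf 1_X\mathbf 1_X^\top$ with $\lambda_X\ge0$ and $H_{ii}\le\Delta$ for all $i$. Then*

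$$\langle\hat M,H\circ w\rangle\le w_0\,s\,\Delta\sqrt\ell\,\|\hat M\|_F .$$

*Proof.* Call a nonnegative vector *spread* if it is a nonnegative combination of indicators of $s$-element sets, and *thin* if it has fewer than $s$ nonzero entries. Every nonnegative vector is the sum of a spread vector and a thin vector. To see this, repeatedly subtract the largest possible multiple of the indicator of $s$ positive entries.

*Step 1: decomposition.* Fix $X$, and set all inputs to zero except those of the columns in $X$. In topological order, we assign a thin vector $h_v\in\mathbb R^n$ to each node $v$. The input of column $j\in X$ gets $\mathbf 1_{\{j\}}$, and the other inputs get zero.

At any other node $v$, form the weighted sum of the vectors $h_{v'}$ over its incoming links, and write it as $c_{v,X}+h_v$. If $v$ is an output, take $h_v=0$. Otherwise take $c_{v,X}$ spread and $h_v$ thin. In both cases $c_{v,X}$ has at most $s\deg(v)$ nonzero entries, where $\deg(v)$ is the in-degree.

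Let $\tau(v',v)$ be the sum, over paths from $v'$ to $v$, of the products of link weights, with $\tau(v,v)=1$. By induction, the coefficient vector of the value held at $v$ is $h_v+\sum_{v'}\tau(v',v)c_{v',X}$. Here and below, sums run over non-input nodes.

Let $a_v(i)=\tau(v,\text{output of row }i)$, which does not depend on $X$. Let $\hat M^X$ be $\hat M$ with the columns outside $X$ set to zero. Then $\hat M^X=\sum_va_vc_{v,X}^\top$. All summands are nonnegative, so

$$\sum_v\|a_v\|^2\|c_{v,X}\|^2\le\|\hat M^X\|_F^2. \tag{6}$$

*Step 2: one set $X$.* If $v$ is an output, then $a_v$ has at most one nonzero entry and is thin. Otherwise, split $a_v\circ\mathbf 1_X$ into a spread part $a$ and a thin part. The block hypothesis gives $a^\top wc_{v,X}\le0$. In both cases only a thin vector remains, and its $\ell_1$ norm is at most $\sqrt s\,\|a_v\circ\mathbf 1_X\|$. Also $\|c_{v,X}\|_1\le\sqrt{s\deg(v)}\,\|c_{v,X}\|$. Hence

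$$\langle\hat M,(\mathbf 1_X\mathbf 1_X^\top)\circ w\rangle=\sum_v(a_v\circ\mathbf 1_X)^\top wc_{v,X}\le w_0s\sum_v\sqrt{\deg(v)}\,\|a_v\circ\mathbf 1_X\|\,\|c_{v,X}\|.$$

*Step 3: summation.* Multiply by $\lambda_X$ and sum, noting that $\sum_X\lambda_X\|a_v\circ\mathbf 1_X\|^2\le\Delta\|a_v\|^2$. Applying Cauchy–Schwarz first in $X$ and then in $v$ gives

$$\begin{aligned}\langle\hat M,H\circ w\rangle&\le w_0s\sqrt\Delta\sum_v\sqrt{\deg(v)}\,\Big(\sum_X\lambda_X\|a_v\|^2\|c_{v,X}\|^2\Big)^{1/2}\\&\le w_0s\sqrt{\Delta\ell}\,\Big(\sum_X\lambda_X\sum_v\|a_v\|^2\|c_{v,X}\|^2\Big)^{1/2}.\end{aligned}$$

By (6), the last double sum is at most $\sum_X\lambda_X\|\hat M^X\|_F^2\le\Delta\|\hat M\|_F^2$. ∎

### B. Trade-off Result

For a scheme on $\mathcal G_\Lambda$, let $\hat M$ be the submatrix of $M$ whose rows are the sources and whose columns are the targets. Put $\hat\Gamma=\mathbb E\|\hat M\|_F^2$, so that $\hat\Gamma\le\sum_i\Gamma_i$.

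**Lemma 7.** *Suppose that a scheme has cost at most $BN$ and that $|\mathbb E\hat M_{ij}-1|\le\eta$ whenever source $i$ reaches target $j$. Then*

$$\mathbb E\langle\hat M,U\rangle+\omega\Lambda\sqrt{BN\hat\Gamma}\ \ge\ n^2/2. \tag{7}$$

*Proof.* Write $\mu(H)=\mathbb E\langle\hat M,H\rangle/n^2$ and $\epsilon=2sq^t\sqrt{BN\hat\Gamma}/n^2$.

Each $z_{k,a}$ has the form required of $H$ in Lemma 6, and this form is preserved by entrywise products and nonnegative combinations. The diagonal entries of $P_{k-1}$ are $q^{k-1}$, and those of $Q_{k,m-1}$ are $q^m$.

Apply Lemma 6 to the two matrices of Lemma 5, with $w_0=1$ and $w_0=2q$ respectively. Taking expectations and using $\mathbb E[\sqrt\ell\,\|\hat M\|_F]\le\sqrt{BN\hat\Gamma}$, we obtain

$$\nu\,\mu(Q_{k,m-1})\le\mu(Q_{k,m})+\epsilon\qquad(k<m\le t), \tag{8}$$

$$2\nu\,\mu(P_k)\le\mu(P_{k-1})+\mu(Q_{k,k})+\epsilon\qquad(1\le k\le t). \tag{9}$$

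The matrices $P_t$ and $Q_{k,t}$ vanish outside the reachable pairs. The bounds on their mean entries therefore give $\mu(P_t)\ge1-\eta$ and $\mu(Q_{k,t})\le(1+\eta)^2\le1+3\eta$. Since $\nu^{-t}\le1+10t\eta\le2$, iterating (8) yields

$$\mu(Q_{k,k})\le\nu^{-t}(1+3\eta+t\epsilon)\le1+16t\eta+2t\epsilon.$$

Consequently, if $\mu(P_k)\ge1-b$ with $b\ge0$, then (9) gives

$$\mu(P_{k-1})\ge1-2b-26t\eta-3t\epsilon.$$

Starting from $b=\eta$ at $k=t$, we arrive at

$$\mu(U)\ge1-2^t(27t\eta+3t\epsilon)=\tfrac12-3t2^t\epsilon.$$

Inequality (7) follows from (4) and $q^t\le\Lambda$. ∎

**Theorem 1.** *Let $\omega=\exp(c(\ln N)^{2/3})=N^{o(1)}$ be as in (4). For all sufficiently large $N$ and all $3\le B\le N$,*

$$\text{(i)}\quad\frac1{16\,\omega^7}\sqrt{\frac NB}\ \le\ \rho^*(N,B)\ \le\ \sqrt{\frac{3N}B},$$

$$\text{(ii)}\quad\frac1{256\,\omega^{10}}\cdot\frac NB\ \le\ \rho^*_{\rm loc}(N,B)\ \le\ \frac NB.$$

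*Both lower bounds hold on acyclic graphs with in- and out-degrees at most two. They hold even for the smaller ratio $\sum_i\Gamma_i/\sum_iD_i$.*

*Proof.* The upper bounds are Lemma 2.

For (i), use $\mathcal G_\Lambda$ with $\Lambda=\sqrt{N/B}$. Since $\mathbb E\langle\hat M,U\rangle\le n\sqrt{\hat\Gamma}$, inequality (7) gives $n^2/2\le2\omega N\sqrt{\hat\Gamma}$. With $n\ge N/\omega$, this implies

$$\sum_i\Gamma_i\ge\hat\Gamma\ge\frac{N^2}{16\,\omega^6}. \tag{10}$$

Lemma 4 gives $\sum_iD_i\le\omega N^2/\Lambda$, and the claim follows by division.

For (ii), take $\Lambda=4\omega^2$, which is at most $\sqrt N$ for large $N$. In a local unbiased scheme, $\mathbb E\langle\hat M,U\rangle$ equals the number of reachable source–target pairs. This is at most $n\omega N/\Lambda\le n^2/4$. Hence (7) gives $4\omega^3\sqrt{BN\hat\Gamma}\ge n^2/4$, so $\hat\Gamma\ge N^3/(256\,\omega^{10}B)$. It remains to divide by $\sum_iD_i\le N^2$. ∎

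**Advantage Analysis.** On the graph used for (i), every local value-function involves at most $N^{o(1)}\sqrt{NB}$ agents. By (10), every unbiased scheme within the budget nevertheless has average noise gain $N^{1-o(1)}$, essentially that of the global return. No arrangement of coordinators or consensus rounds avoids this.

Equivalently, guaranteeing inflation $\rho\le\sqrt N$ takes $N^{2-o(1)}/\rho^2$ links in general, and $N^{2-o(1)}/\rho$ links for local schemes. The broadcast step of Algorithm 1 accounts for the whole difference. Since Lemma 7 tolerates errors of $\eta=N^{-o(1)}$ in (2), the lower bound in (i) also covers consensus iterations stopped at that accuracy.

### C. Discussions on Signed Weights and Free Local Computation

Theorem 1 uses nonnegative weights and charges for local additions. We now drop both restrictions and instead confine messages to $\mathcal G_C$.

In a *linear protocol*, agents exchange real numbers along the edges of $\mathcal G_C$, in either direction and for any number of rounds. Each message and each output is a real linear combination of the agent's own return and the messages that it has received. The schedule and coefficients may be random, independently of $(u,\xi)$. The *load* is the largest expected number of messages on an edge. Unbiasedness and $\rho$ are defined as before.

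Algorithm 1 can be run in this way. The agents with $D_i\le D_0$ are closed under reachability, so they can pass each selected return once backward along each edge between them. The global sum can use a spanning tree. Thus load $B\in[3,N]$ again suffices for $\rho\le\sqrt{3N/B}$.

The following converse uses a dual polynomial and a spectral bound, in the spirit of [17].

**Theorem 2.** *For each integer $\kappa\ge2$ there is $c_\kappa>0$ with the following property. For all large $N$ and all $B\ge1$, there is a coordination graph on $N$ agents on which every unbiased linear protocol of load at most $B$ has*

$$\rho\ge c_\kappa\left(\frac{(N/\ln N)^{1-1/\kappa}}{B}\right)^{1/\kappa}.$$

*Proof.* We choose new parameters. Let $n=\lfloor N/4\rfloor$ and $R=(n/(6\ln n))^{1/\kappa}$. Let $r$ be the least positive integer with $\binom r\kappa\ge8\sqrt{RB}$. Since $r^2=O_\kappa((RB)^{1/\kappa})$, it suffices to prove $\rho=\Omega(R/r^2)$. As $\rho\ge1$, we may assume $R\ge2r^2$. Put $q=\lfloor R/r\rfloor$.

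Take one level of $r$ uniformly random colorings $\chi_a:[n]\to[q]$, with matrices $z_a$ as before. Define

$$Z_{ij}=\binom r\kappa^{-1}\sum_{T\subseteq[r],\,|T|=\kappa}\ \prod_{a\in T}\big(1-(z_a)_{ij}\big).$$

The entry $(z_a)_{ij}-1$ is the sum of the nontrivial characters of $\mathbb Z_q$ at $\chi_a(i)-\chi_a(j)$. Hence $Z=(-1)^\kappa\binom r\kappa^{-1}\Psi\Psi^*$. Here row $\psi_i$ of $\Psi$ lists, at $(\chi_a(i))_a$, the characters of $\mathbb Z_q^r$ that are nontrivial in exactly $\kappa$ coordinates. Their number is $K=\binom r\kappa(q-1)^\kappa\le n/(6\ln n)$.

The matrices $\psi_i^*\psi_i$ are independent, positive semidefinite and of size $K\times K$, with norm $K$ and mean $I$. For such matrices, the matrix Chernoff bound [18, Theorem 1.1] states that

$$\Pr\Big[\Big\|\sum_{i=1}^n\psi_i^*\psi_i\Big\|\ge2n\Big]\le K(e/4)^{n/K},$$

which is $o(1)$. By the scalar Chernoff bound, all cells have between $1$ and $2n/q$ elements with probability $1-o(1)$. Fix colorings with both properties. Then $\|Z\|\le n/(4\sqrt{RB})\le n/4$.

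Take $n$ sources, $n$ targets, and an edge $x^-\to x^+$ for each cell $x$. Draw an edge from source $i$ to $x^-$ for $i\in x$, and from $x^+$ to target $j$ for $j\in x$. Attach the remaining agents to the targets by an alternating path, as in Lemma 4. Every source then has $D_i=O(rn/q)$.

The $rq\le R$ cell edges separate the sources from the targets. The rank of the source–target block $\hat M$ is at most the number of messages crossing this cut, so $\mathbb E[\operatorname{rank}\hat M]\le RB$.

If source $i$ does not reach target $j$, then $Z_{ij}=1$. Thus $U-Z$ is supported on reachable pairs, and (2) gives

$$\tfrac34n^2\le\langle U,U-Z\rangle=\mathbb E\langle\hat M,U-Z\rangle\le\mathbb E\Big[\Big(n+\|Z\|\sqrt{\operatorname{rank}\hat M}\Big)\|\hat M\|_F\Big]\le\tfrac54n\sqrt{\mathbb E\|\hat M\|_F^2}.$$

Some source therefore has $\Gamma_i\ge9n/25$, and $\rho=\Omega(q/r)=\Omega(R/r^2)$. ∎

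In particular, constant load forces $\rho=\Omega((N/\ln N)^{1/4})$. For every fixed $\varepsilon>0$, load $N^{1-\varepsilon}$ still forces polynomial inflation.

## V. A Supply Network Example

Consider 5,000 suppliers that ship to 5,000 retailers, with an edge from each supplier to each retailer that it serves. Half of the suppliers serve 199 retailers and the other half serve 1,999, so $D_i\in\{1,200,2000\}$. The following values are computed directly from the definitions.

| Scheme | Cost | Inflation $\rho$ |
|---|---:|---:|
| Exact local values, as in [1] | 5,505,000 | 1 |
| Global return for all agents | 20,000 | 10,000 |
| Algorithm 1, $\rho_0=10$, $D_0=10{,}000$ (local) | 550,500 | 10 |
| Algorithm 1, $\rho_0=10$, $D_0=1{,}000$ | 63,000 | 10 |

In the last row, the large suppliers include the returns of agents that they cannot affect. This lowers the cost almost ninefold at the same inflation.

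## VI. Conclusions

We determined, up to a factor $N^{o(1)}$, the worst-case variance inflation of unbiased policy evaluation with $BN$ nonnegative links. It is $\sqrt{N/B}$ in general and $N/B$ for local schemes, and bounding the degrees of the coordination graph changes neither rate. These bounds concern the noise in the oracle (1), not the sample complexity of every possible learning algorithm.

Two questions remain open. For deterministic networks the lower bound in Theorem 1(i) still applies, but our matching algorithm is randomized. For signed linear protocols of constant load, we have located the worst-case inflation only between $N^{1/4-o(1)}$ and $O(\sqrt N)$.
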